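\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=31mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cls}{\mathfrak{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\title{Recovering crossing eigenvalues of parameter-dependent operators\\
at near-optimal rates from eigenvalue samples alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

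\begin{document}
\maketitle

\begin{abstract}
We study the ordered eigenvalues of an elliptic self-adjoint operator that is
affine in countably many parameters, with $\ell^p$-summable terms for some
$p<1$. The eigenvalues may cross, and no eigenspace has to be isolated. We show
that eigenvalue samples at $n$ predetermined points, without eigenvectors,
determine each of the lowest $k$ eigenvalues with error
$O(n^{1-1/p+\varepsilon})$ in the uniform norm and
$O(n^{1/2-1/p+\varepsilon})$ in the mean square, for any $\varepsilon>0$. Each
sample must contain a fixed number of further eigenvalues and be accurate to a
fixed inverse power of $n$. The exponents are optimal up to $\varepsilon$, even
for simple eigenvalues and adaptive methods that see the whole operator at each
point. With Monte Carlo points, in contrast, about half of the uniform exponent
can be lost. The proof uses random complex slices of bounded dimension that meet
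the fibres of polynomial maps with a probability independent of the degree and of
the number of variables. The result concerns the number of samples; we do not
give an efficient reconstruction algorithm.
\end{abstract}

\section{Introduction}

The natural frequencies of a structure with uncertain material data are
eigenvalues of an operator with a large number of parameters. So are the energy
surfaces of a molecule. Each evaluation requires a costly computation or a
measurement, and one would like to know how many evaluations determine these
eigenvalues on the whole parameter domain.

For quantities that are holomorphic in the parameters the answer is well
understood. If the influences of the parameters form a sequence in $\ell^p$ with
$p<1$, then $n$ samples give essentially the accuracy $n^{1-1/p}$ in the uniform
norm \cite{ccs,cd} and $n^{1/2-1/p}$ in the mean square. The latter rate is
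optimal, and Monte Carlo points attain it up to logarithms \cite{adm1,adm2}.
Simple eigenpairs are holomorphic, as shown by Andreev and Schwab \cite{as}; see
\cite{ggkss} for quadrature of the lowest eigenvalue. Grubi\v si\'c, Hakula and
Laaksonen \cite{ghl} proved holomorphy of eigenspaces whose eigenvalues stay
separated from the remaining spectrum, and obtained collocation rates when the
$m$th term of the operator decays like $m^{-\varsigma}$ with
$\varsigma>3+2\log4$. Their method returns a basis rather than the individual
eigenvalues. These need not have smooth branches, and their recovery is left as an
open problem at the end of \cite{ghl}.

Later work on multiple eigenvalues falls into two groups. Perturbation and
subspace methods \cite{de,mmg,sz} use eigenvectors or the operator itself. Other
methods use only the eigenvalues. They match branches \cite{pb}, fit a small
parametric matrix \cite{pmm}, or approximate the symmetric functions of the
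eigenvalues and then extract roots \cite{gbwo}. The last approach brings the
holomorphic theory back into play, but root extraction turns an error $\eta$ into
$\eta^{1/S}$ where $S$ eigenvalues meet \cite[Section 4]{gbwo}. With countably
many parameters, this divides the guaranteed uniform exponent by $S$.

\begin{exm}[Model problem]\label{ex:model}
Let $f$ and $g$ be real affine functions of the parameters and consider
\begin{equation}\label{eq:model}
\begin{pmatrix}1+f(y)&g(y)&0\\ g(y)&1-f(y)&0\\0&0&3\end{pmatrix}.
\end{equation}
For small $f$ and $g$ the two lowest eigenvalues are $1\pm\sqrt{f^2+g^2}$. A
sample reveals only $f^2+g^2$, and an approximation of this function with error
$\eta$ gives the eigenvalues near a crossing with error $\sqrt\eta$. At Monte
Carlo points no other processing of the data avoids a loss of this kind
(Proposition~\ref{prp:mc}).
\end{exm}

In this paper we show that the loss disappears if the points are chosen suitably.
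Let $\mu_1(y)\le\mu_2(y)\le\dots$ be the eigenvalues of a uniformly elliptic
affine family with $\ell^p$-summable terms. Given $k$, take $K$ so large that
$\mu_K\ge(1+\delta)\mu_k$ throughout the parameter domain. This is always possible
for an operator on an infinite-dimensional space. Our main result,
Theorem~\ref{thm:main}, provides $n$ points, the same for a whole class of
operators, such that the values of $\mu_1,\dots,\mu_K$ at these points determine
each of $\mu_1,\dots,\mu_k$ up to
\[
Cn^{1-1/p+\varepsilon}\quad\text{uniformly},\qquad
Cn^{1/2-1/p+\varepsilon}\quad\text{in the mean square}.
\]
The data may carry errors of size $n^{-A}$, where $A$ is a sufficiently large
constant. Thus crossings of any multiplicity leave the optimal sampling exponents
unchanged, and eigenvectors do not improve them. Any operator of the class that
fits the data achieves these bounds. We do not address the cost of finding one.

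The argument avoids extracting roots. Locally, the eigenvalues of interest come
from a holomorphic matrix function $M$ that is Hermitian for real parameters.
Suppose that $M'$ is a second such function with the same data. A polylogarithmic
number of real samples forces the two characteristic polynomials to agree, to very
high accuracy, on a complex slice of bounded dimension. We construct about $n$
slices on which the pair $(M,M')$ nearly repeats every value that it takes on the
parameter domain. For any real $y$, the Hermitian matrices $M(y)$ and $M'(y)$ are
then close to two matrices with equal spectra. Since the spectrum of a Hermitian
matrix is Lipschitz stable under arbitrary perturbations, nothing is lost. The
argument applies to any algebraic constraint on a holomorphic map
(Theorem~\ref{thm:identity}).

The construction of the slices starts from the area theorem of Alexander, Taylor
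and Ullman \cite{atu,alexander}. We combine it with a coupling that replaces a
given point by successively sparser ones, in the spirit of Maurey's empirical
method. The closest geometric result known to us is Klartag's waist inequality
\cite{klartag}, which bounds the Gaussian measure of neighbourhoods of holomorphic
fibres independently of dimension and degree. Our Taylor estimates are of the
standard kind \cite{cd}, and the idea of bounding a truncation error on average
over random samples comes from Krieg and Ullrich \cite{ku}.

Section~\ref{sec:problem} introduces the operators and reduces them to matrices.
The slices are constructed in Section~\ref{sec:slices}, and the sampling theorems
are proved in Section~\ref{sec:collocation}. Section~\ref{sec:examples} contains
the lower bounds and Section~\ref{sec:conclusions} some open questions.

\section{Problem formulation}\label{sec:problem}

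Let $\Gamma:=[-1,1]^{\N}$ and let $\nu$ be the uniform probability measure on
$\Gamma$ or on $[-1,1]^L$. For a positive sequence $\kappa\in\ell^1(\N)$ we put
$\|z\|_\kappa:=\sum_m\kappa_m|z_m|$ and
\[
\mc O(\kappa,\delta):=\{z\in\C^{\N}\mid \|z-y\|_\kappa<\delta
\text{ for some }y\in\Gamma\}.
\]
Holomorphy refers to the Banach space with norm $\|\cdot\|_\kappa$. We identify
$\C^L$ with the sequences supported in $\{1,\dots,L\}$ and write $|\cdot|$ for
Euclidean norms.

Dividing the first $m_0$ intervals of $\Gamma$ into $j_0$ equal parts splits
$\Gamma$ into finitely many \emph{boxes} $y^0+h\Gamma$. Here the product is taken
coordinatewise, $h_m=1/j_0$ for $m\le m_0$, and $h_m=1$ otherwise. If
$\kappa\in\ell^p(\N)$, then $\sum_m(\kappa_mh_m)^p$ can be made arbitrarily small
in this way.

\subsection{A class of multiparametric eigenvalue problems}

Let $V\subset H$ be real separable Hilbert spaces with dense and compact
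embedding. Let $b_0,b_1,\dots$ be symmetric bounded bilinear forms on $V$ such that
$b_0$ is coercive and
\begin{equation}\label{eq:decay}
|b_m(v,v)|\le\kappa_m\,b_0(v,v)\quad(v\in V,\ m\in\N),\qquad
\|\kappa\|_{\ell^1}<1 .
\end{equation}
This includes the setting of \cite{ghl}, and in particular the diffusion operator
with an affine random coefficient. Put $b(y):=b_0+\sum_my_mb_m$ and let
$\mu_1(y)\le\mu_2(y)\le\dots$ be the eigenvalues, repeated by multiplicity, of
\[
b(y;u,v)=\mu\,(u,v)_H\qquad\forall v\in V .
\]
By the min-max principle,
\begin{equation}\label{eq:minmax}
(1-\|\kappa\|_{\ell^1})\mu_i(0)\le\mu_i(y)\le(1+\|\kappa\|_{\ell^1})\mu_i(0),
\qquad y\in\Gamma .
\end{equation}
For integers $1\le k<K$ and $0<\delta<1$, let $\cls(\kappa,k,K,\delta)$ be the
class of all such families, on any spaces with $\dim H\ge K$, that satisfy
\begin{equation}\label{eq:class}
\delta\le\mu_1(0),\qquad\mu_k(0)\le\delta^{-1},\qquad
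\mu_K(y)\ge(1+\delta)\mu_k(y)\quad\forall y\in\Gamma .
\end{equation}

\begin{rmk}
If $\dim H=\infty$, then $\mu_i(0)\to\infty$. By \eqref{eq:minmax}, every family
satisfying \eqref{eq:decay} then belongs to such a class for every $k$, with
suitable $K$ and $\delta$. No pair of consecutive eigenvalues has to be separated
on $\Gamma$. If the first $k$ eigenvalues are isolated in the sense of \cite{ghl},
we may take $K=k+1$.
\end{rmk}

\subsection{Local matrix representations}

Write $\lambda_i:=1/\mu_i$. The next lemma is a uniform version of a classical
construction; see \cite[Chapters II and VII]{kato} and compare \cite{ghl,de}.

\begin{lmm}\label{lmm:matrix}
For $\gamma>0$ there are $r,C>0$, depending only on $\gamma$, $\delta$ and
$\|\kappa\|_{\ell^1}$, with the following property. Let
$b\in\cls(\kappa,k,K,\delta)$, $y^0\in\Gamma$ and $S<K$, and suppose that
$\lambda_S(y^0)-\lambda_{S+1}(y^0)\ge\gamma$. Then there is a holomorphic map
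$M:\{\|z-y^0\|_\kappa<r\}\to\C^{S\times S}$ with $\|M\|\le C$ such that, for
$y\in\Gamma$ in this ball, $M(y)$ is Hermitian with eigenvalues
$\lambda_1(y),\dots,\lambda_S(y)$.
\end{lmm}

\begin{proof}
Give $V$ the inner product $b_0$ and complexify both spaces. The form $b_m$ is
represented by a self-adjoint operator $B_m$ on $V$ with $\|B_m\|\le\kappa_m$, and
the embedding $\iota:V\to H$ satisfies $\|\iota\|^2\le1/\delta$. Hence
\[
T(z):=\iota\Big(\mathrm{id}+\sum_mz_mB_m\Big)^{-1}\iota^*
\]
is holomorphic for $\|z\|_\kappa<1$. It is bounded and Lipschitz, uniformly over
the class, for $\|z\|_\kappa\le(1+\|\kappa\|_{\ell^1})/2$. For $y\in\Gamma$ the
operator $T(y)$ is compact and self-adjoint with eigenvalues $\lambda_i(y)$.

The circle with diameter $[\lambda_S(y^0)-\gamma/2,\lambda_1(y^0)+\gamma/2]$ has
bounded length and distance at least $\gamma/2$ from the spectrum of $T(y^0)$. By
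the Neumann series we can choose $r$ such that, for $\|z-y^0\|_\kappa<r$, we have
$\|T(z)-T(y^0)\|\le\gamma/4$ and the Riesz projection $\Pi(z)$ of $T(z)$ for this
circle is holomorphic with $\|\Pi(z)-\Pi(y^0)\|\le1/2$. Let $E:\C^S\to H$ be an
isometry onto the range of $\Pi(y^0)$. Then $G:=E^*\Pi E$ is within $1/2$ of the
identity, so the binomial series defines $G^{-1/2}$. Set
\[
M:=G^{-1/2}E^*T\,\Pi E\,G^{-1/2}.
\]
For real $y$ the circle encloses exactly $\lambda_1(y),\dots,\lambda_S(y)$, by
Weyl's inequality. The map $U:=\Pi(y)EG(y)^{-1/2}$ is an isometry onto the
corresponding eigenspace, and $M(y)=U^*T(y)U$.
\end{proof}

If eigenvectors are recorded, then $M(y)$ can be computed at each sample point and
the holomorphic theory applies to it directly. Eigenvalues determine $M(y)$ only up
to conjugation, separately at each point. The rest of the paper deals with this
difficulty.

\section{Fibres of polynomial maps and random slices}\label{sec:slices}

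Throughout this section $q\in\N$ is fixed, and
\[
d:=q+1,\qquad c:=\frac1{8d^3}.
\]
The \emph{slice} with generators $v_1,\dots,v_D\in\C^L$ and its radii are
\[
Q=Q(v_1,\dots,v_D):=\Big\{\sum_{l=1}^Dt_lv_l\ \Big|\ t_l\in\C,\ |t_l|\le1\Big\},
\qquad \rho_m(Q):=\sum_{l=1}^D|v_{l,m}| .
\]
We look for a random slice that is likely to meet the fibre of a polynomial map
$P:\C^L\to\C^q$ through a point $y$. Its distribution must depend on neither $P$
nor $y$.

\subsection{An area estimate}

We use a weak form of the theorem in \cite{atu,alexander}, and include the short
proof by Cauchy transforms.

\begin{lmm}\label{lmm:area}
Let $Z\subset\C^d$ be an algebraic set without isolated points, with $0\in Z$. Let
$\mathbb D$ be the closed unit polydisc and $Z_l$ the projection of
$Z\cap\mathbb D$ to the $l$th coordinate. Then
$\max_l\area(Z_l)\ge\pi/(4d^2)$.
\end{lmm}

\begin{proof}
Otherwise the compact sets $Z_l$ have bounded open neighbourhoods $U_l$ of area at
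most $\pi s^2$, where $s<1/(2d)$. The function
\[
u_l(\zeta):=\frac1\pi\int_{U_l}\frac{d\!\area(w)}{\zeta-w}
\]
satisfies $\bar\partial u_l=1$ on $U_l$. Comparison with a disc centred at $\zeta$
gives $|u_l|\le2s$. Therefore $f(t):=\sum_lt_l(\bar t_l-u_l(t_l))$ is holomorphic
near $Z\cap\mathbb D$. It vanishes at $0$, while $\re f\ge1-2sd>0$ on
$Z\cap\partial\mathbb D$. This contradicts the maximum principle for $e^{-f}$ on an
analytic set of positive dimension \cite{chirka}.
\end{proof}

\subsection{One step of sparsification}

Given $r\in[0,\infty)^L$ and $\sigma\in(0,1)^L$, put $R_m:=2r_m/(c\sigma_m)$. Let
$g_1,\dots,g_d$ be independent and uniformly distributed on the polydisc with radii
$R_m$. Independently, let $I\subset\{1,\dots,L\}$ contain each $m$ with probability
$\sigma_m$, these choices being independent. One \emph{round} with input $r$
produces the vectors $v_1,\dots,v_d$ and the output $r'$ given by
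\[
v_{1,m}:=\mathbf 1_{\{m\notin I\}}\sqrt{1-\sigma_m}\,g_{1,m},\qquad
v_l:=g_l\quad(l\ge2),\qquad
r'_m:=\mathbf 1_{\{m\in I\}}\frac{3r_m}{c\sigma_m}.
\]

To a point $x\in\C^L$ with $|x_m|\le r_m$ we attach a random \emph{remainder} $x'$.
Let $w$ be uniform on the annulus $c\le|w|\le1$ and independent of the round. If
$r_m>0$, consider the discs
\[
\Delta_m:=\{|\zeta-x_m|\le|w|R_m\},\qquad
\Delta'_m:=\{|\zeta|\le\sqrt{1-\sigma_m}\,|w|R_m\}.
\]
We have $\Delta_m'\subset\Delta_m$, because
$(1-\sqrt{1-\sigma_m})|w|R_m\ge\sigma_mcR_m/2=r_m$. For $m\in I$ with $r_m>0$, draw
$x'_m$ uniformly from $\Delta_m\setminus\Delta_m'$, using fresh randomness for each
$m$. Set all other coordinates of $x'$ to zero. Then $|x'_m|\le r'_m$ for every
$m$.

\begin{lmm}\label{lmm:round}
For every polynomial map $P:\C^L\to\C^q$ and every $x$ with $|x_m|\le r_m$,
\[
\Prob\big(P(x)\in P(x'+Q(v_1,\dots,v_d))\big)\ge c .
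\]
\end{lmm}

\begin{proof}
The set $Z:=\{t\in\C^d\mid P(x+\sum_lt_lg_l)=P(x)\}$ contains $0$. It is defined by
$q=d-1$ equations, so it has no isolated points. As the $g_l$ are exchangeable,
Lemma~\ref{lmm:area} gives $\E\area(Z_1)\ge\pi/(4d^3)=2\pi c$. Hence
$\Prob(w\in Z_1)\ge(2\pi c-\pi c^2)/\pi\ge c$, that is,
\begin{equation}\label{eq:shift}
\Prob\big(P(x)\in P(x+wg_1+Q(g_2,\dots,g_d))\big)\ge c .
\end{equation}

Now condition on $w$ and let $r_m>0$. With probability $1-\sigma_m$ the coordinate
$x'_m+wv_{1,m}$ is uniform on $\Delta_m'$, and otherwise it is uniform on
$\Delta_m\setminus\Delta'_m$. Since $\area(\Delta'_m)=(1-\sigma_m)\area(\Delta_m)$,
it is uniform on $\Delta_m$. The coordinates are independent of each other and of
$g_2,\dots,g_d$. The same description holds for $x+wg_1$, and both vectors vanish
where $r_m=0$. We may therefore replace $x+wg_1$ by $x'+wv_1$ in \eqref{eq:shift}.
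As $|w|\le1$, the claim follows.
\end{proof}

\subsection{Slices for all points and for most points}

The remainder is larger than $x$ but sparser. After a bounded number of rounds it
is likely to vanish, provided that the $\sigma_m$ decay.

\begin{prp}\label{prp:all}
Let $\sigma\in(0,1)^L$ and $J\in\N$. There is a random slice $Q\subset\C^L$ with
$dJ$ generators such that $\E\rho_m(Q)\le C_1/\sigma_m$, where $C_1$ depends only
on $q$ and $J$, and
\[
\Prob\big(P(y)\in P(Q)\big)\ge c^J-\sum_{m=1}^L\sigma_m^J
\]
for every polynomial map $P:\C^L\to\C^q$ and every $y\in[-1,1]^L$.
\end{prp}

\begin{proof}
Starting from an input $r^{(0)}$, perform $J$ rounds with fresh randomness, using
the output $r^{(i)}$ of round $i$ as the next input. Let $Q$ be generated by all
the vectors produced. We claim that, for all $P$ and all $x$ with
$|x_m|\le r_m^{(0)}$,
\begin{equation}\label{eq:induction}
\Prob\big(P(x)\in P(Q)\text{ or }r^{(J)}\ne0\big)\ge c^J .
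\end{equation}
For $J=0$ and $Q=\{0\}$ this is clear. For $J\ge1$, Lemma~\ref{lmm:round} shows
that with probability at least $c$ the slice of the first round contains a point
$z$ with $P(x)=P(z+x')$. Condition on such an outcome of the first round and of
$x'$. The remaining $J-1$ rounds start from $r^{(1)}$, and $|x'_m|\le r^{(1)}_m$.
The induction hypothesis for the map $P(z+\cdot)$ and the point $x'$ proves
\eqref{eq:induction}.

Take $r^{(0)}=(1,\dots,1)$. Then $\Prob(r_m^{(J)}\neq0)=\sigma_m^J$, which gives
the stated probability. Moreover $\E r_m^{(i)}=(3/c)^i$ and
$\rho_m(Q)\le 2d(c\sigma_m)^{-1}\sum_{i<J}r_m^{(i)}$, which gives the bound on the
radii.
\end{proof}

For the mean square we need slices with bounded radii, but they only have to detect
sets that are not too small. We use Finner's inequality \cite{finner}: if
$f_I\ge0$ depends only on the coordinates in $I\subset\{1,\dots,L\}$, and
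$s_I\ge0$ satisfy $\sum_{I\ni m}s_I=1$ for every $m$, then
\begin{equation}\label{eq:finner}
\int\prod_If_I^{s_I}\,d\nu\le\prod_I\Big(\int f_I\,d\nu\Big)^{s_I}.
\end{equation}

\begin{prp}\label{prp:most}
Let $0<\sigma_*<1$. There is a random slice $Q\subset\C^L$ with $d+1$ generators
and $\rho_m(Q)\le3(d+1)/(c\sigma_*)$ such that
\[
\Prob\big(P(Q)\cap W\ne\emptyset\big)\ge
2^{-1/c}\,\nu\big(\{y\in[-1,1]^L\mid P(y)\in W\}\big)^{\sigma_*/c}
\]
for every polynomial map $P:\C^L\to\C^q$ and every open $W\subset\C^q$. The joint
law of the generators is unchanged when the sign of one coordinate is reversed in
all of them.
\end{prp}

\begin{proof}
Perform one round with $r_m=1$ and $\sigma_m=\sigma_*$. Draw $x$ independently
from $\nu$, form its remainder $x'$, and set $Q:=Q(x',v_1,\dots,v_d)$. The bound on
the radii and the symmetry follow from the construction.

Let $\Omega:=\{y\in[-1,1]^L\mid P(y)\in W\}$, let $a$ be the probability to be
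estimated, and let $\pi_I$ be the probability of the subset $I$. Let
$\varphi_I(y)$ be the conditional probability that $P(Q)$ meets $W$, given $I$ and
$x=y$. By the construction of $x'$, it depends only on the coordinates of $y$ in
$I$. We have
\[
\sum_I\pi_I\int\varphi_I\,d\nu=a,\qquad
\sum_I\pi_I\varphi_I(y)\ge c\quad(y\in\Omega),
\]
the inequality being Lemma~\ref{lmm:round}. If $a=0$, then $\nu(\Omega)=0$.
Otherwise apply \eqref{eq:finner} with $s_I=\pi_I/\sigma_*$ and
$f_I=a^{-\varphi_I}$. By convexity $f_I\le1+\varphi_I/a$, so the inequality of the
means gives
\[
\nu(\Omega)\,a^{-c/\sigma_*}\le\prod_I\Big(\int f_I\,d\nu\Big)^{\pi_I/\sigma_*}
\le\Big(\sum_I\pi_I\int f_I\,d\nu\Big)^{1/\sigma_*}\le2^{1/\sigma_*}.
\]
Solving for $a$ completes the proof.
\end{proof}

\section{Collocation on slices}\label{sec:collocation}

\subsection{Collocation points for one slice}

A slice is complex and may reach far outside $\Gamma$. Nevertheless a few points of
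$\Gamma$ control holomorphic functions on it. Let $0<p<1$,
$0<\theta\le(1-p)/2$ and $\beta\in(0,1)^{\N}$. We call a slice $Q\subset\C^L$
\emph{admissible} if
\[
\sum_m\beta_m^{p+\theta}\rho_m(Q)\le\frac1{64}.
\]

\begin{lmm}\label{lmm:points}
Let $Q$ be an admissible slice with $D$ generators and let $j\in\N$. There is a set
$Y(Q,j)\subset\Gamma\cap\C^L$ of at most $j^{2D+1}$ points such that every
holomorphic function $f$ on $\{z\in\C^L\mid\|z\|_\beta<1\}$ with $|f|\le1$
satisfies
\[
\max_Q|f|\le C(2/3)^j+e^{Cj}\max_{Y(Q,j)}|f| .
\]
The constant $C$ depends only on $D$ and $\theta$.
\end{lmm}

\begin{proof}
Let $u_1,\dots,u_{2D}\in\R^L$ be the real and imaginary parts of the generators, so
that $\sum_l|u_{l,m}|\le2\rho_m(Q)$. Put $\Lambda:=4^{1/\theta}$ and
$n_m:=\lceil\log_\Lambda(1/\beta_m)\rceil$, and define
\[
z_m(t):=t_0^{n_m}\sum_{l=1}^{2D}t_lu_{l,m},\qquad t=(t_0,\dots,t_{2D}).
\]
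Taking $t_0=1$ shows that $Q$ lies in the image of the closed unit polydisc. If all
$|t_l|\le4$, then $4^{n_m}\le4\beta_m^{-\theta}$ and $1-\theta\ge p+\theta$ give
\[
\|z(t)\|_\beta\le32\sum_m\beta_m^{1-\theta}\rho_m(Q)\le\tfrac12 .
\]
If all $t_l\in[0,1/\Lambda]$, then $z(t)$ is real and
$|z_m(t)|\le2\beta_m\rho_m(Q)\le1$. Let $Y(Q,j)$ be the image of the tensor grid
with nodes $x_i=i/(j\Lambda)$, $0\le i<j$.

Let $g:=f\circ z$, let $\mc Ig$ be its tensor product interpolant on the grid, and
put $\chi(s):=\prod_i(s-x_i)$. For $t$ in the unit polydisc, Hermite's formula
reads
\[
(g-\mc Ig)(t)=\frac1{(2\pi\mathrm i)^{2D+1}}\int_{|\zeta_l|=4}
\Big[1-\prod_l\Big(1-\frac{\chi(t_l)}{\chi(\zeta_l)}\Big)\Big]
\frac{g(\zeta)\,d\zeta}{\prod_l(\zeta_l-t_l)} .
\]
Since $|\chi(t_l)/\chi(\zeta_l)|\le(2/3)^j$, its modulus is at most $C(2/3)^j$. On
the unit disc the moduli of the univariate Lagrange polynomials sum to at most
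\[
\sum_{i=0}^{j-1}\frac{(2j\Lambda)^{j-1}}{i!\,(j-1-i)!}
=\frac{(4j\Lambda)^{j-1}}{(j-1)!}\le e^{4j\Lambda}.
\]
Hence $|\mc Ig(t)|\le e^{Cj}\max_{Y(Q,j)}|f|$.
\end{proof}

\subsection{Convergence for algebraic constraints}

We shall use the following consequence of symmetrization and the contraction
principle \cite[Lemma 6.3 and Theorem 4.12]{lt}. Let $z^1,\dots,z^N$ be independent
copies of a random variable $z$, let $\epsilon_i$ be independent random signs, and
let $\mc G$ be a separable class of uniformly bounded real functions. Then
\begin{equation}\label{eq:contraction}
\E\sup_{g\in\mc G}\Big|\frac1N\sum_i|g(z^i)|-\E|g(z)|\Big|
\le4\,\E\sup_{g\in\mc G}\Big|\frac1N\sum_i\epsilon_ig(z^i)\Big| .
\end{equation}

The point of the next theorem is that the singularities of $X$ have no effect on
the exponents.

\begin{thm}\label{thm:identity}
Let $0<p<1$, let $\kappa\in\ell^p(\N)$ be positive, let $\delta,\varepsilon>0$, and
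let $X\subset\C^q$ be a nonempty complex algebraic set. There are constants $C,A$
and sets $Y_n\subset\Gamma$ with $\#Y_n\le n$, $n\in\N$, with the following
property. If $F:\mc O(\kappa,\delta)\to\C^q$ is holomorphic, $|F|\le1$, and
\[
\dist(F(y),X)\le n^{-A}\qquad\forall y\in Y_n,
\]
then
\[
\sup_{y\in\Gamma}\dist(F(y),X)\le Cn^{1-1/p+\varepsilon},\qquad
\|\dist(F,X)\|_{L^2_\nu(\Gamma)}\le Cn^{1/2-1/p+\varepsilon}.
\]
\end{thm}

\begin{proof}
Since $\dist(F,X)\le1+\dist(0,X)$, it suffices to treat large $n$. Constants below
are independent of $n$ and $F$. Fix $0<\theta\le(1-p)/2$ and put
\[
J:=\lceil p/\theta\rceil,\qquad\sigma_*:=\frac{c\theta}2,\qquad
R:=\frac{6(d+1)}{c\sigma_*},\qquad
\tau:=n^{-1/(p+3\theta)},\qquad N:=\lceil\tau^{-p-2\theta}\rceil .
\]
With $C_1$ from Proposition~\ref{prp:all}, choose $\omega>0$ such that
\begin{equation}\label{eq:omega}
(1+64C_1)\,\omega\le c^J/2,\qquad 64R^2\omega\le1 .
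\end{equation}

\emph{Step 1: localization.} Split $\Gamma$ into boxes $y^0+h\Gamma$ such that
$\beta_m:=e\kappa_mh_m/\delta$ satisfies $\sum_m\beta_m^p\le\omega$. Their number
does not depend on $n$. We treat each box separately and again write $F$ for
$F(y^0+h\,\cdot)$. This map is holomorphic and bounded by $1$ for $\|z\|_\beta<e$.

For a finitely supported multi-index $\alpha$ let $[\alpha]:=|\alpha|!/\alpha!$.
Cauchy's estimate with radii $e\alpha_m/(|\alpha|\beta_m)$ bounds the Taylor
coefficients of $F$ by
\[
|F_\alpha|\le\frac{|\alpha|^{|\alpha|}}{e^{|\alpha|}\alpha^\alpha}\beta^\alpha
\le[\alpha]\beta^\alpha=:a_\alpha .
\]
We repeatedly use $[\alpha]\ge1$ and
\begin{equation}\label{eq:geometric}
\sum_\alpha[\alpha]x^\alpha=\sum_{i\ge0}\Big(\sum_mx_m\Big)^i\le2
\qquad\text{if }x_m\ge0,\ \sum_mx_m\le\tfrac12 .
\end{equation}
In particular the Taylor series converges absolutely for $\|z\|_\beta\le1/2$. It
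represents $F$ there, since it does so for finitely supported $z$.

\emph{Step 2: truncation and discretization.} Let
$\mc A:=\{\alpha\mid a_\alpha\ge\tau\}$. By \eqref{eq:geometric},
$\#\mc A\le\tau^{-p}\sum_\alpha a_\alpha^p\le2\tau^{-p}$. Choose $L$ such that all
$\alpha\in\mc A$ are supported in $\{1,\dots,L\}$. For $0<s\le1$ we have
\begin{equation}\label{eq:tail}
\sum_{\alpha\notin\mc A}a_\alpha|z^\alpha|
\le\tau^{1-s}\sum_\alpha a_\alpha^s|z^\alpha|\le2\tau^{1-s}
\qquad\text{if }\sum_m\beta_m^s|z_m|\le\tfrac12 .
\end{equation}

For each $\alpha\in\mc A$ take a $\tau a_\alpha$-net, with at most $(3/\tau)^{2q}$
points, of the ball of radius $a_\alpha$ in $\C^q$. Let $\mc N$ be the set of
polynomial maps $\sum_{\alpha\in\mc A}P_\alpha z^\alpha$ with coefficients in these
nets. Then
\begin{equation}\label{eq:entropy}
\log\#\mc N\le C\tau^{-p}\log(1/\tau).
\end{equation}
Write $T_F(z):=\sum_{\alpha\notin\mc A}F_\alpha z^\alpha$. For every $F$ there is
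$P_F\in\mc N$ with
\begin{equation}\label{eq:net}
|F(z)-P_F(z)|\le2\tau+|T_F(z)|\qquad\text{if }\|z\|_\beta\le\tfrac12 .
\end{equation}

\emph{Step 3: from the data to the slices.} Write $X=\Phi^{-1}(0)$ with a
polynomial map $\Phi$. By the \L ojasiewicz inequality \cite[Corollary 2.6.7]{bcr}
and the local Lipschitz continuity of $\Phi$, there is $\ell\in\N$ such that
\[
C^{-1}\dist(x,X)^\ell\le|\Phi(x)|\le C\dist(x,X),\qquad|x|\le1 .
\]
Let $j$ be the least integer with $(2/3)^j\le\tau^\ell$, and let $Q$ be an
admissible slice with at most $dJ+1$ generators. Apply Lemma~\ref{lmm:points} to
the components of $\Phi\circ F$, divided by a constant. As $e^{Cj}$ is bounded by a
fixed power of $1/\tau$, there is a constant $A$ such that
\begin{equation}\label{eq:onslice}
\max_{Y(Q,j)}\dist(F,X)\le n^{-A}\quad\Longrightarrow\quad
\max_Q\dist(F,X)\le C\tau .
\end{equation}

In Steps 4 and 5 we select at most $2N$ such slices, independently of $F$. We let
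$Y_n$ be the union of the corresponding sets $y^0+hY(Q,j)$ over all boxes. For
large $n$,
\[
\#Y_n\le CN(\log(1/\tau))^{C}\le\tau^{-p-3\theta}=n .
\]
Under the hypothesis of the theorem, the conclusion of \eqref{eq:onslice} then
holds on every selected slice.

\emph{Step 4: the uniform estimate.} Apply Proposition~\ref{prp:all} with
$\sigma_m=\beta_m^\theta$. Then $\sum_m\sigma_m^J\le\omega$ and
$\E\sum_m\beta_m^{p+\theta}\rho_m(Q)\le C_1\omega$. Markov's inequality and
\eqref{eq:omega} show that, for any $P\in\mc N$ and $y\in\Gamma$,
\[
\Prob\big(Q\text{ is admissible and }P(y)\in P(Q)\big)\ge c^J/2 .
\]
Each $P\in\mc N$ is bounded by $2$ on $\Gamma$. We can thus choose at most
$(5/\tau)^{2q}$ points $y\in\Gamma$ whose images form a $\tau$-net of $P(\Gamma)$.
Draw $N$ independent slices. By \eqref{eq:entropy}, the probability that for some
chosen pair $(P,y)$ none of them succeeds is at most
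\[
\exp\big(C\tau^{-p}\log(1/\tau)-c^JN/2\big)<1
\]
for large $n$. Fix a successful outcome and select its admissible slices.

For any $F$ and any $y\in\Gamma$, a selected slice now contains a point $z$ with
$|P_F(z)-P_F(y)|\le\tau$. The bound \eqref{eq:tail} with $s=p+\theta$ applies at
both $y$ and $z$. Together with \eqref{eq:net} it gives
$|F(z)-F(y)|\le5\tau+4\tau^{1-p-\theta}$. By \eqref{eq:onslice},
\begin{equation}\label{eq:sup}
\sup_\Gamma\dist(F,X)\le C\tau^{1-p-\theta}.
\end{equation}

\emph{Step 5: the mean square estimate.} Let $Q_1,\dots,Q_N$ be independent slices
from Proposition~\ref{prp:most}. Their radii are at most $R/2$, so they are
admissible by \eqref{eq:omega}. We first show that
\begin{equation}\label{eq:average}
\E\sup_F\frac1N\sum_{i=1}^N\max_{Q_i}|T_F|\le C_2\tau^{1-p/2}.
\end{equation}

Let $\mc T$ be the set of scalar series $\sum_{\alpha\notin\mc A}f_\alpha z^\alpha$
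with $|f_\alpha|\le a_\alpha$. Let $z$ be a random sequence with $|z_m|\le R$ whose
law is invariant under sign changes of single coordinates. Then
$\E z^\alpha\bar z^{\alpha'}=0$ unless $\alpha+\alpha'=2\gamma$ for a multi-index
$\gamma$. For given $\gamma$ there are at most $3^{|\gamma|}$ such pairs, and each
satisfies $[\alpha][\alpha']\le[2\gamma]\le4^{|\gamma|}[\gamma]^2$. If also
$\alpha,\alpha'\notin\mc A$, then
\[
a_\alpha a_{\alpha'}\le\tau^{2-p}(a_\alpha a_{\alpha'})^{p/2}
\le\tau^{2-p}\,2^{|\gamma|}[\gamma]\beta^{p\gamma}.
\]
By \eqref{eq:omega} and \eqref{eq:geometric}, every $T\in\mc T$ therefore satisfies
\begin{equation}\label{eq:variance}
\E|T(z)|^2\le\tau^{2-p}\sum_\gamma[\gamma](6R^2)^{|\gamma|}\beta^{p\gamma}
\le2\tau^{2-p}.
\end{equation}
For independent copies $z^i$ of $z$, \eqref{eq:tail} with $s=p$ gives
\[
\E\sup_{T\in\mc T}\Big|\frac1N\sum_i\epsilon_iT(z^i)\Big|
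\le N^{-1/2}\sum_{\alpha\notin\mc A}a_\alpha R^{|\alpha|}
\le2N^{-1/2}\tau^{1-p}\le2\tau^{1-p/2}.
\]
Apply \eqref{eq:contraction} to $\mc G=\{\re T\mid T\in\mc T\}$. Since $|T_F|$ is
at most a sum of $2q$ functions $|g|$ with $g\in\mc G$, we obtain
\[
\E\sup_F\frac1N\sum_i|T_F(z^i)|\le C\tau^{1-p/2}.
\]
This applies to $z^i=z^i(t):=\sum_lt_lv^i_l$, where the $v_l^i$ generate $Q_i$ and
$t$ is any point of the torus $|t_1|=\dots=|t_{d+1}|=2$. By Cauchy's formula,
$\max_{Q_i}|T_F|$ is at most $2^{d+1}$ times the mean of $|T_F(z^i(t))|$ over this
torus. Averaging over $t$ proves \eqref{eq:average}.

Next put $\eta:=\tau^{1-p/2-2\theta}$ and $W:=\{x\mid\dist(x,X)>\eta\}$. Call
$P\in\mc N$ \emph{bad} if $\nu(\{y\mid P(y)\in W\})>\tau^2$. For a bad $P$,
Proposition~\ref{prp:most} shows that $P(Q_i)$ meets $W$ with probability at least
$a:=2^{-1/c}\tau^\theta$. By the Chernoff bound, this happens for at least $aN/2$
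indices $i$, except with probability $e^{-aN/8}$. We have
$aN\ge2^{-1/c}\tau^{-p-\theta}$. By \eqref{eq:entropy}, the statement therefore
holds for all bad $P$ simultaneously with probability tending to one. For large $n$
we fix an outcome in which it holds and in which the supremum in \eqref{eq:average}
is at most $2C_2\tau^{1-p/2}$. We select these slices.

Suppose that $F$ satisfies the hypothesis of the theorem and that $P_F$ is bad.
Among the at least $aN/2$ slices whose image under $P_F$ meets $W$, one has
$\max_{Q_i}|T_F|\le4C_2\tau^{1-p/2}/a$. On this slice \eqref{eq:net} and
\eqref{eq:onslice} give
\[
\dist(P_F,X)\le C\tau^{1-p/2-\theta}<\eta
\]
for large $n$, a contradiction. So $P_F$ is not bad. As $|P_F|\le2$ on $\Gamma$, it
follows that $\|\dist(P_F,X)\|_{L^2_\nu}\le\eta+C\tau$. Finally,
\eqref{eq:variance} also applies when $z$ has the law $\nu$. With \eqref{eq:net} we
conclude that
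\begin{equation}\label{eq:mean}
\|\dist(F,X)\|_{L^2_\nu(\Gamma)}\le C\tau^{1-p/2-2\theta}.
\end{equation}

The bounds \eqref{eq:sup} and \eqref{eq:mean} hold on every box, and hence for the
original map. In terms of $n$ their decay exponents are
$(1-p-\theta)/(p+3\theta)$ and $(1-p/2-2\theta)/(p+3\theta)$. These tend to $1/p-1$
and $1/p-1/2$ as $\theta\to0$, so a sufficiently small $\theta$ proves the theorem.
\end{proof}

\subsection{Application to eigenvalue recovery}

We first treat matrices. Here the dependence on the parameters need not be affine.
The eigenvalues of a Hermitian matrix $M$ are denoted by
$\lambda_1(M)\ge\dots\ge\lambda_S(M)$.

\begin{cor}\label{cor:matrices}
Let $0<p<1$, let $\kappa\in\ell^p(\N)$ be positive, let $\delta,\varepsilon>0$ and
let $S\in\N$. There are constants $C,A$ and sets $Y_n\subset\Gamma$ with
$\#Y_n\le n$ with the following property. Let
$M,M':\mc O(\kappa,\delta)\to\C^{S\times S}$ be holomorphic, of norm at most $1$,
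and Hermitian on $\Gamma$. If
\[
\mc E(y):=\max_{i\le S}|\lambda_i(M(y))-\lambda_i(M'(y))|
\]
is at most $n^{-A}$ on $Y_n$, then $\sup_\Gamma\mc E\le Cn^{1-1/p+\varepsilon}$ and
$\|\mc E\|_{L^2_\nu(\Gamma)}\le Cn^{1/2-1/p+\varepsilon}$.
\end{cor}

\begin{proof}
Let $X\subset\C^{2S^2}$ be the algebraic cone of pairs of matrices with the same
characteristic polynomial. We claim that on $\Gamma$
\begin{equation}\label{eq:equivalence}
S^{-1/2}\dist((M,M'),X)\le\mc E\le4S\dist((M,M'),X).
\end{equation}
For the first inequality, replace the eigenvalues of $M'$ by those of $M$ and keep
its eigenvectors.

For the second, let $(Z,Z')\in X$ be a nearest point, at distance $\eta$. Since $M$
is Hermitian, the spectrum of $M+t(Z-M)$, $0\le t\le1$, lies in the union of the
closed discs of radius $\eta$ around the eigenvalues of $M$. By continuity, each
connected component of this union contains equally many eigenvalues of $M$ and of
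$Z$. Their spectra can thus be matched within $2S\eta$, and likewise those of $M'$
and $Z'$. As $Z$ and $Z'$ have the same eigenvalues, the spectra of $M$ and $M'$
can be matched within $4S\eta$. For real numbers the order-preserving matching is
optimal, so \eqref{eq:equivalence} follows.

Now apply Theorem~\ref{thm:identity} to $F=(M,M')/\sqrt{2S}$.
\end{proof}

We arrive at the main result.

\begin{thm}\label{thm:main}
Let $0<p<1$ and let $\kappa\in\ell^p(\N)$ be positive with $\|\kappa\|_{\ell^1}<1$.
Let $1\le k<K$, $0<\delta<1$ and $\varepsilon>0$. There are constants $C,A$ and
sets $Y_n\subset\Gamma$ with $\#Y_n\le n$, $n\in\N$, depending only on these data,
with the following property. If the eigenvalues of two families
$b,b'\in\cls(\kappa,k,K,\delta)$ satisfy
\[
|\mu_i(y)-\mu_i'(y)|\le n^{-A}\qquad\text{for all }y\in Y_n\text{ and }i\le K,
\]
then for every $i\le k$
\[
\sup_{y\in\Gamma}|\mu_i(y)-\mu'_i(y)|\le Cn^{1-1/p+\varepsilon},\qquad
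\|\mu_i-\mu_i'\|_{L^2_\nu(\Gamma)}\le Cn^{1/2-1/p+\varepsilon}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:minmax} and \eqref{eq:class}, all eigenvalues are bounded below by a
positive constant, and $\mu_k,\mu_k'\le2/\delta$. We may therefore assume that $n$
is large. Moreover $|\lambda_i-\lambda_i'|\le Cn^{-A}$ on $Y_n$ for $i\le K$, and
it suffices to estimate $\lambda_i-\lambda_i'$ for $i\le k$. Throughout $\Gamma$,
\[
\lambda_k-\lambda_K\ge\frac{\delta^2}{2(1+\delta)}=:2K\gamma .
\]

Take $r$ from Lemma~\ref{lmm:matrix} for this $\gamma$, and split $\Gamma$ into
boxes $y^0+h\Gamma$ with $\sum_m\kappa_mh_m\le r/2$. Let $n_0$ be their number and
$n':=\lfloor n/(Kn_0)\rfloor$. For $k\le S<K$, let $Y_{n'}^S$ and $A_S$ be given by
Corollary~\ref{cor:matrices} with $r/2$ in place of $\delta$. Let $Y_n$ consist of
the centres $y^0$ and the sets $y^0+hY^S_{n'}$, for all boxes and all $S$. Then
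$\#Y_n\le n$. Put $A:=1+\max_SA_S$.

Fix a box. For some $S$ with $k\le S<K$ we have
$\lambda_S(y^0)-\lambda_{S+1}(y^0)\ge2\gamma$. Since $y^0\in Y_n$ and $n$ is large,
also $\lambda'_S(y^0)-\lambda'_{S+1}(y^0)\ge\gamma$. Lemma~\ref{lmm:matrix}
provides matrix functions $M$ and $M'$ of the same size $S$ for the two families.
If $z\in\mc O(\kappa,r/2)$, then $\|hz\|_\kappa<r$. After division by a constant,
$M(y^0+h\,\cdot)$ and $M'(y^0+h\,\cdot)$ therefore satisfy the hypotheses of
Corollary~\ref{cor:matrices}, because $Cn^{-A}\le(n')^{-A_S}$ for large $n$. This
gives both estimates on the box for all $i\le S$, and in particular for $i\le k$.
\end{proof}

\begin{rmk}
The theorem defines a recovery method. Given data with errors at most $n^{-A}/2$,
choose any family of the class that reproduces them within $n^{-A}/2$, and return
its eigenvalues. Such a family exists, since the true one qualifies.
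\end{rmk}

\section{Examples: limits of recovery}\label{sec:examples}

In this section $\kappa_m=\kappa_1m^{-\varsigma}$ with $\varsigma>1$ and
$\|\kappa\|_{\ell^1}<1$. Theorem~\ref{thm:main} applies for every
$p\in(1/\varsigma,1)$. It gives the errors $O(n^{1-\varsigma+\varepsilon})$ and
$O(n^{1/2-\varsigma+\varepsilon})$. Implied constants below do not depend on $n$.

\subsection{Optimality of the exponents}

The following is a standard width argument; compare \cite{adm1}.

\begin{prp}\label{prp:lower}
Consider a deterministic method that chooses $n$ points of $\Gamma$, possibly
adaptively, and receives the whole form $b(y)$ at each of them. For every $i\le k$,
its worst-case error for $\mu_i$ on $\cls(\kappa,k,K,\delta)$ is
$\gtrsim n^{1-\varsigma}$ in the uniform norm and $\gtrsim n^{1/2-\varsigma}$ in
$L^2_\nu(\Gamma)$. This remains true on the subclass with simple eigenvalues.
\end{prp}

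\begin{proof}
Take a constant family $b_0$ in the class with simple eigenvalues. For
$\xi\in[-\kappa_{2n},\kappa_{2n}]^{2n}$ the family $(1+\xi\cdot y)b_0$ is also in
the class, with eigenvalues $(1+\xi\cdot y)\mu_i(0)$. Let $y^1,\dots,y^n$ be the
points chosen for $\xi=0$. The section of the cube by the $n$ equations
$\xi\cdot y^l=0$ has a vertex $\xi$, and at least $n$ of its coordinates have
modulus $\kappa_{2n}$. The method cannot distinguish $\xi$ from $0$, whereas
$\sup_\Gamma|\xi\cdot y|\ge n\kappa_{2n}$ and
$\|\xi\cdot y\|_{L^2_\nu}\ge\sqrt{n/3}\,\kappa_{2n}$.
\end{proof}

\subsection{Monte Carlo points}

For $\varsigma>2$ the next result shows that independent uniform points cannot
replace the points of Theorem~\ref{thm:main}, whatever reconstruction is used.

\begin{prp}\label{prp:mc}
Let $y^1,\dots,y^n$ be independent with law $\nu$. With probability at least $1/2$
there are $b,b'\in\cls(\kappa,2,3,1/2)$ that have identical spectra at all these
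points and satisfy $|\mu_1(0)-\mu_1'(0)|\gtrsim n^{-\varsigma/2}$.
\end{prp}

\begin{proof}
The matrix \eqref{eq:model} belongs to the class if $g$ is a constant in $[0,1/2]$
and $f(y)=\sum_mf_my_m$ with $|f_m|\le\kappa_m/2$.

Let $N:=240^2n$ and $u_m:=(y_m^1,\dots,y_m^n)\in\R^n$ for $2\le m\le N+1$. For a
unit vector $x$ we have $\E(x\cdot u_m)^2=1/3$ and $\E(x\cdot u_m)^4\le1/3$, so
$\E|x\cdot u_m|\ge1/3$ by H\"older's inequality. For the linear functionals of norm
one, the right side of \eqref{eq:contraction} is at most $4\sqrt{n/N}=1/60$. With
probability at least $9/10$ we thus have $\sum_m|x\cdot u_m|\ge N/6$ for all unit
vectors $x$. By separation, the convex set
\begin{equation}\label{eq:zonotope}
\Big\{\sum_{m=2}^{N+1}\xi_mu_m\ \Big|\ |\xi_m|\le\kappa_{N+1}/2\Big\}
\end{equation}
then contains the ball of radius $N\kappa_{N+1}/12$ around $0$.

With probability at least $9/10$ all $|y_1^i|\ge1/(10n)$, and the integral of
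$y_1^{-2}$ over $|y_1|\ge1/(10n)$ with respect to $\nu$ is at most $10n$. By
Markov's inequality, $\sum_i|y_1^i|^{-2}\le100n^2$ with probability at least
$8/10$.

Assume that both conclusions hold. Put $f(y):=\kappa_1y_1/2$ and
$\eta:=\sqrt{\kappa_1\kappa_{N+1}}/2$, and define $s\in\R^n$ by
\[
s_i:=\sign(y_1^i)\Big(\sqrt{f(y^i)^2+\eta^2}-|f(y^i)|\Big).
\]
Then $|s_i|\le\eta^2/(\kappa_1|y_1^i|)$, so $|s|\le10n\eta^2/\kappa_1$ and $s$ lies
in the set \eqref{eq:zonotope}. With the corresponding $\xi$, the function
$f'(y):=f(y)+\sum_m\xi_my_m$ satisfies $f'(y^i)^2=f(y^i)^2+\eta^2$ for all $i$. The
matrices \eqref{eq:model} formed from $(f,\eta)$ and from $(f',0)$ therefore have
the same spectra at all sample points. At $y=0$ their lowest eigenvalues differ by
$\eta\gtrsim n^{-\varsigma/2}$.
\end{proof}

\subsection{The assumptions on the data}

Theorem~\ref{thm:main} asks for more eigenvalues than it recovers, and for data
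more accurate than the result. Neither requirement can be dropped in general. In
both examples $y^1,\dots,y^n$ are arbitrary points and $n\ge2$.

\begin{exm}[Additional eigenvalues]
Let $L:=\lceil8\log n\rceil+1$. For $s\in\{-1,1\}^L$ the family
\[
\diag\big(1,\ 1+\kappa_L(L/2-s\cdot y),\ 3\big)
\]
belongs to $\cls(\kappa,1,3,1/2)$, and $\mu_1(y)=1$ unless $s\cdot y>L/2$. For
fixed $y$ and random $s$ the exception has probability at most $e^{-L/8}<1/n$, by
Hoeffding's inequality. For some $s$, the samples of $\mu_1$ thus coincide with
those of the constant family $\diag(1,1,3)$, although $\mu_1(s)=1-L\kappa_L/2$.
Sampling only $\mu_1$ leaves a uniform error $\gtrsim(\log n)^{1-\varsigma}$.
\end{exm}

\begin{exm}[Accuracy of the samples]
Choose $x\in[-1/2,1/2]$ at distance at least $1/(4n)$ from all $y_1^i$. In
\eqref{eq:model} take $f=\kappa_1(y_1-x)/2$, and compare $g=0$ with
$g=\eta\in(0,1/4]$. Both families lie in $\cls(\kappa,2,3,1/2)$. Their eigenvalues
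differ by at most $4n\eta^2/\kappa_1$ at the sample points, and by $\eta$ where
$y_1=x$. A tolerance $n^{-A}$ therefore leaves a uniform error
$\gtrsim n^{-(A+1)/2}$. The rate $n^{1-\varsigma+\varepsilon}$ requires
$A\ge2\varsigma-3-2\varepsilon$.
\end{exm}

\section{Conclusions and future prospects}\label{sec:conclusions}

For affine elliptic families with $\ell^p$-summable terms, $p<1$, ordered
eigenvalues have the same optimal sampling exponents as holomorphic functions, both
uniformly and in the mean square. This requires neither smooth branches, nor an
isolated eigenspace, nor eigenvectors. It does require a fixed number of additional
eigenvalues, accurate data and, at least for the uniform rate, specially chosen
points.

Our points come from a random construction, and the constants, including $A$, are
far too large for direct use. The reconstruction is a nonconvex fitting problem. The
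main remaining question is whether the same exponents can be reached with a number
of operations polynomial in $n$. It would also be of interest to remove the factor
$n^\varepsilon$ and to determine the smallest admissible $A$.

\end{document}
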